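# Limits of Self-Adjusting Computation on the Real RAM and in the Cell-Probe Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-adjusting computation turns a static algorithm into a dynamic one by recording its execution and repairing the record after each change. Anderson, Blelloch, Baweja and Acar showed that nested-parallel programs can be repaired with work close to the *computation distance* between the old and new executions. This leaves open whether a problem with a fast dynamic algorithm must have some program of small computation distance.

We show that it need not, in two models. On the real RAM with arithmetic, square roots, comparisons and floor, we give an explicit fitting problem on $n$ records that has a deterministic dynamic algorithm with $O(\log^4 n)$ worst-case update time. Every self-adjusting program for it has expected distance $\Omega(n)$, on single-record updates that do not change the answer. This holds for randomized programs of any work and span, and an amortized form holds under unlimited memoization.

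In the cell-probe model with $w$-bit words, $2\log_2 n\le w\le\sqrt n$, we give a non-explicit Boolean function that can be maintained with $O(1)$ amortized probes, but whose optimal computation distance is $\Theta(n/w)$.

## 1 Introduction

Self-adjusting computation offers a recipe for designing dynamic algorithms. One writes a static program whose executions on nearby inputs are similar, and a generic *change propagation* algorithm does the rest. The recipe yields efficient dynamic trees, both sequentially [2] and in parallel [3].

Anderson, Blelloch, Baweja and Acar [1] extended it to general nested-parallel programs. Their algorithm performs an update in $O(W_\Delta+R_\Delta h)$ expected work. Here $W_\Delta$ is the computation distance between the two executions, $R_\Delta$ is the number of affected reads, and $h$ is the height of the trace. One can try to improve on this by lowering the overhead, by allowing repeated writes, by reusing more of the old execution, or by finding better static programs.

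In this paper we prove a limit on all of these improvements together. We exhibit a problem for which *every* real-RAM program has computation distance exponentially larger than the update time of a dynamic algorithm.

The problem is *robust fitting*. The input consists of $n=40k$ records $(u_j,v_j)\in\mathbb R^2$, where $(-1)^ju_j>0$. The task is to output the coefficients of polynomials $P$ and $R$ of degree less than $2k$ such that

$$v_j=P(j)\,u_j+R(j)$$

for all but at most $k$ indices $j$, or to report that there are none. An update replaces one record.

**Theorem 1.1 (Real RAM).** *On the real RAM with arithmetic, square roots, comparisons and floor, the following hold for robust fitting.*

1. *There is a deterministic dynamic algorithm with $O(n\log^4 n)$ preprocessing time and $O(\log^4 n)$ worst-case update time.*
2. *There is a distribution over pairs of inputs, differing in one record and having the same answer, on which every correct self-adjusting program has expected computation distance at least $n/3200-2$. The program may be randomized and may have any work and span.*

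Recomputing from scratch takes $O(n\log^4 n)$ time, so on this problem change propagation saves at most a polylogarithmic factor.

Theorem 1.1 uses exact real numbers and a fixed set of operations. Our second theorem allows arbitrary operations on ordinary words and has a one-bit output. In exchange, its function is not explicit and its upper bound is amortized.

**Theorem 1.2 (Cell probes).** *Let $n$ be sufficiently large and let $2\log_2 n\le w\le\sqrt n$. There is a function $f:\{0,1\}^n\to\{0,1\}$ with the following properties in the cell-probe model with $w$-bit words.*

1. *It can be maintained deterministically under bit flips with $O(1)$ amortized probes.*
2. *Every self-adjusting program that computes it with error at most $1/3$, making at most $2^w$ accesses per run, has expected computation distance $\Omega(n/w)$ when a uniformly random bit of a uniformly random input is flipped.*
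3. *Some self-adjusting program computes it with distance $O(n/w)$.*

The proof of Theorem 1.1 gives two further results on the real RAM.

- The lower bound holds in amortized form for any system that maintains a from-scratch execution on the current input. The system may choose that execution using the whole history, and may reuse any number it has ever computed (Corollary 4.4).
- Every self-adjusting solver for sparse $N\times N$ linear systems has expected distance $\Omega(N/\log^3N)$ on a distribution of updates that replace one equation and preserve the solution (Corollary 4.5).

### 1.1 Technical Overview

The dynamic algorithm exploits the fact that the fit tolerates errors. It decodes a stale copy of the input in the background and checks each new record against the result. A trace cannot do this, because it must derive the answer from the records that are present now.

For the lower bound, fix $P$ and $R$, and let each update redraw one $u_j$ and set $v_j$ to match. Every number that a program computes is then an algebraic function of $P$, $R$ and some of the $u_j$. Call it *wide* if it depends on more than $k$ of the $u_j$, and *narrow* otherwise. A random update destroys a given wide number with constant probability. The inputs and outputs are all narrow, so we must show that any route between them passes through many wide numbers.

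To show this we substitute $u_j=U(j)$, where $U$ is a generic polynomial of degree less than $k$. Any $k$ of these values are algebraically independent, so each narrow number survives the substitution. The input as a whole, however, collapses. It now reveals only $U$ and $PU+R$, and $k+1$ dimensions of the answer are lost. We prove that each wide number can restore at most two of these dimensions.

Theorem 1.2 uses a different argument. In a program of small distance, deeply nested reads rarely change, so they have little entropy. The program can therefore be pruned to a comparatively short description that works on most inputs. A random error-correcting code defeats all such descriptions.

### 1.2 Related Work

We know of no earlier polynomial lower bound on computation distance that holds for all programs, on a problem that has a polylogarithmic dynamic algorithm.

***Stability of particular programs.*** Earlier analyses bound the distance of specific programs [2, 3, 6]. Memoization [4] and demand-driven propagation [7] increase the reuse between runs. The closest work in motivation is that on traceable data types [5]. It observes that tracing individual memory operations can be asymptotically inefficient, and lets programs call hand-written data structures instead. Theorem 1.1 shows that on the real RAM such inefficiency cannot always be removed by rewriting the program.

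***Restricted dynamic algorithms.*** Alpern et al. [8] and Ramalingam and Reps [9] prove lower bounds for locally persistent algorithms, which keep their state on a given graph. Brody and Larsen [12] prove polynomial bounds for non-adaptive data structures. A self-adjusting program can build any auxiliary structure and read it adaptively, so neither kind of bound applies to it.

***Dynamic algebraic problems.*** Reif and Tate [10] and Frandsen, Hansen and Miltersen [11] prove polynomial lower bounds for algebraic problems. Their bounds apply to dynamic algorithms in general, and so do not separate these from change propagation.

***History independence and sensitivity.*** Change propagation yields history-independent structures [2], and strong history independence can be expensive in comparison models [13]. Corollary 4.4 does not assume history independence. Sensitivity lower bounds, such as those of Yoshida and Zhang [14], force the output to change. In our hard updates for robust fitting it does not change at all.

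***Techniques.*** Our upper bounds use global rebuilding [15] and the Welch–Berlekamp decoder [16]. Counting transcendence degree goes back to Motzkin and Belaga (see [19]). The division into narrow and wide numbers is inspired by width arguments in proof complexity [21]. Section 5 combines the entropy form of the edge-isoperimetric inequality with a counting argument in the tradition of [22].

### 1.3 Model of Computation

***Self-adjusting programs.*** We follow [1]. Inputs, and all nonlocal values that depend on them, are stored in write-once *modifiables*. A *read* passes the contents of some modifiables to a reader function. This function returns nothing, but may read, write, allocate and fork. Random numbers are drawn in advance, independently of the input, and the program is otherwise deterministic.

Consider runs on inputs $x$ and $x'$ with the same random numbers. A read is *affected* if it occurs at the same position in both traces, obtains different values, and is not nested in another such read. The *computation distance* $\delta(x,x')$ is the total work of the affected reads in both runs, including everything nested in them. Outside the affected reads, the two runs execute the same instructions on the same values.

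***The real RAM.*** Registers hold real numbers. The operations are $+,-,\times,\div$, square root, comparison, floor, and indirect addressing by integers, each at unit cost. For the lower bound, a program may be non-uniform and may use countably many real constants and random reals. Let $\mathbb K$ be the countable field that these generate. The dynamic algorithm needs no constants other than integers, and no square roots.

**Definition 1.1 (Derivation).** A *derivation* from an input $x$ is a finite sequence of reals. Each is a number in $x$, an element of $\mathbb K$, or one of $a+b$, $a-b$, $ab$, $a/b$, $\sqrt a$ for earlier elements $a$ and $b$.

The input numbers, followed by the numbers computed in a run, form a derivation. Indeed, floors and comparisons produce integers, which lie in $\mathbb K$. This remains true if the program overwrites memory.

## 2 Robust Fitting

Call $j$ an *outlier* of $(P,R)$ if $v_j\ne P(j)u_j+R(j)$. The alternating signs of the $u_j$ ensure that different pairs cannot fit the same records.

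**Lemma 2.1.** *Let $A$ and $B$ be real polynomials of degree less than $D$, not both zero. Then $A(j)u_j+B(j)=0$ for at most $n/2+2D$ indices $j$.*

*Proof.* If one polynomial is zero, each such $j$ is a root of the other, since $u_j\neq0$. Otherwise $AB$ is nonzero and has degree less than $2D$.

At each such $j$ we have $A(j)B(j)=-A(j)^2u_j$. If the equation holds at both $2i-1$ and $2i$, then $AB$ is nonnegative at the first and nonpositive at the second, so it has a root in $[2i-1,2i]$. These intervals are disjoint. Hence fewer than $2D$ of the $n/2$ pairs contribute two indices. ∎

We use the following case of Theorem 1.5 of Jeannerod, Neiger, Schost and Villard [17]. Given the records, one can deterministically find a nonzero triple of polynomials $(\Lambda,A,B)$ that satisfies

$$\Lambda(j)\,v_j=A(j)\,u_j+B(j)\qquad(1\le j\le n) \tag{1}$$

and has the least possible maximum degree, with $O(\mathsf M(n)\log^2n)$ field operations. Here $\mathsf M(n)=O(n\log n\log\log n)$ is the cost of polynomial multiplication. Division and evaluation at $n$ points take $O(\mathsf M(n)\log n)$ operations [18].

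**Lemma 2.2 (Decoding).** *At most one pair $(P,R)$ of degree less than $2k$ has at most $3k$ outliers. If it exists, it can be found in $O(n\log^4n)$ time.*

*Proof.* Compute $(\Lambda,A,B)$ as above. Suppose that $(P,R)$ has at most $3k$ outliers, and let $\Lambda_0$ be the product of $X-j$ over them. Then $(\Lambda_0,\Lambda_0P,\Lambda_0R)$ satisfies (1) and has degree less than $5k$. The computed triple therefore has degree less than $5k$ too.

At each of the at least $37k$ other indices,

$$(A-\Lambda P)(j)\,u_j+(B-\Lambda R)(j)=0 .$$

Both polynomials here have degree less than $7k$, and $37k>20k+14k$. By Lemma 2.1, both are zero. Since the triple is nonzero, $\Lambda\neq0$, and so $(P,R)=(A/\Lambda,B/\Lambda)$. ∎

Let `DECODE` return these quotients if they are polynomials of degree less than $2k$, and $(0,0)$ otherwise. Decoding and then counting outliers solves the static problem in $O(n\log^4n)$ time.

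## 3 Dynamic Algorithm

We divide the updates into phases of $k$. A *candidate* consists of a pair $(P,R)$, its values at $1,\dots,n$, a mark on each of its outliers, and the number of marks. During each phase, the candidate `cur` supplies the answers while `next` is being built. The answer is either a pointer to the array of coefficients or `none`.

**Algorithm 1** Dynamic robust fitting

```
function REBUILD()                    // spread over one phase
    copy the records, one at a time, into y
    next.(P,R) ← DECODE(y)
    tabulate P(j) and R(j) for j = 1..n
    for j = 1..n
        if the current record j is an outlier, mark and count it

function UPDATE(j, u, v)
    overwrite record j with (u, v)
    correct mark j and the count in cur
    do the same in next if its loop has passed j
    run REBUILD for O(log^4 n) more steps
    answer ← cur.(P,R) if cur.count ≤ k, else none
    if the phase has ended: cur ← next; restart REBUILD
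    return answer
```

*Proof of Theorem 1.1, part 1.* Preprocessing builds `cur` from the initial input. A rebuild takes $O(n\log^4n)$ steps, so it finishes within the $k=n/40$ updates of its phase. Correcting a mark takes constant time, because the values $P(j)$ and $R(j)$ are tabulated.

The count in `cur` is always exact, so any pair that is returned is correct. Conversely, suppose that some pair has at most $k$ outliers on the current input. The copy from which `cur` was decoded differs from this input only in records updated during the current or the previous phase. There are at most $2k$ of these. The pair thus has at most $3k$ outliers on the copy, and by Lemma 2.2 it is the pair in `cur`. ∎

***Output in fixed cells.*** The separation does not depend on returning a pointer. Consider the variant with $4k$ fixed output cells. If a fit with $e\le k$ outliers exists, the cells hold its first $4(k-e)$ coefficients followed by zeros. Otherwise they are all zero. Every update changes at most four cells, and Algorithm 1 can maintain them in constant extra time. The lower bound below uses only inputs with $e=0$, so it applies to this variant as well.

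## 4 Analysis of Computation Distance

In this section $n\ge k$ is arbitrary unless stated otherwise. We write $z$ for the $4k$ coefficients of $P$ and $R$, and $u_J$ for $(u_j)_{j\in J}$.

***Setting.*** An input is *generic* if $v_j=P(j)u_j+R(j)$ for all $j$, and the $4k+n$ numbers $z,u$ are algebraically independent over $\mathbb K$. Fix a generic input, and let $\mathbb A$ be the field of reals that are algebraic over $\mathbb K(z,u)$. Every derivation from the input lies in $\mathbb A$.

We use a standard fact.

> **(F)** Let $S_1\cup S_2$ be a finite algebraically independent set over $\mathbb K$. If $c$ is algebraic over both $\mathbb K(S_1)$ and $\mathbb K(S_2)$, then it is algebraic over $\mathbb K(S_1\cap S_2)$.

This holds because transcendence degree is submodular. The degree of $(S_1\cap S_2)\cup\{c\}$ is at most $|S_1|+|S_2|-|S_1\cup S_2|=|S_1\cap S_2|$.

**Definition 4.1 (Support).** The *support* $J(c)$ of $c\in\mathbb A$ is the set of $j$ such that $c$ is not algebraic over $\mathbb K(z,u_{[n]\setminus\{j\}})$. We call $c$ *narrow* if $|J(c)|\le k$, and *wide* otherwise.

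By (F), $c$ is algebraic over $\mathbb K(z,u_{J(c)})$. The inputs, the coefficients $z$ and the elements of $\mathbb K$ are narrow. The numbers $c$ and $c^2$ have the same support, as does $1/c$ when $c\ne0$.

***Specialization.*** Let $\tau=(\tau_0,\dots,\tau_{k-1})$ be new indeterminates and put $U(X)=\sum_i\tau_iX^i$. Substituting $U(j)$ for $u_j$ may cause a division by zero in a derivation. The next lemma shows that the substitution is still defined, consistently, on all narrow numbers.

**Lemma 4.1.** *There are a ring $\mathcal O$ with $\mathbb K[z,u]\subseteq\mathcal O\subseteq\mathbb A$, a field $\mathbb L\supseteq\mathbb K(z,\tau)$, and a ring homomorphism $\varphi:\mathcal O\to\mathbb L$ such that*

1. *$\varphi$ fixes $\mathbb K[z]$, and $\varphi(u_j)=U(j)$ for every $j$;*
2. *every narrow number lies in $\mathcal O$, and every nonzero narrow number is a unit of $\mathcal O$.*

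*Proof.* As $\mathbb K[z,u]$ is a polynomial ring, the first condition defines a homomorphism from it to $\mathbb K[z,\tau]$. Any $k$ of the linear forms $U(j)$ in $\tau$ are linearly independent, since their coefficients form a Vandermonde matrix. So this homomorphism is surjective, and it is injective on $\mathbb K[z,u_J]$ whenever $|J|\le k$. Let $\mathfrak p$ be its kernel, which is a prime ideal.

We use Chevalley's extension theorem [20, Theorems 10.2 and 10.3]. For a subring of a field and a prime ideal of that subring, there is a valuation ring of the field that contains the subring and whose maximal ideal meets it in exactly that prime. Moreover, a valuation ring is integrally closed in its field.

Let $\mathcal O$ be such a ring for $\mathbb K[z,u]\subseteq\mathbb A$ and $\mathfrak p$. Let $\varphi$ be the map onto its residue field $\mathbb L$. This field contains $\mathbb K[z,u]/\mathfrak p\cong\mathbb K[z,\tau]$, which gives the first condition.

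Now let $|J|\le k$. A nonzero element of $\mathbb K[z,u_J]$ is not in $\mathfrak p$, so it lies outside the maximal ideal of $\mathcal O$ and is a unit. Hence $\mathcal O$ contains the field $\mathbb K(z,u_J)$. A number that is algebraic over this field is integral over $\mathcal O$, and so belongs to $\mathcal O$. This covers every narrow number, and also the inverse of every nonzero narrow number. ∎

**Lemma 4.2 (Wide numbers).** *Every derivation from a generic input that contains all the coefficients $z$ contains more than $k/2$ distinct wide numbers.*

*Proof.* Suppose that the derivation contains $r$ distinct wide numbers. They are nonzero. Let $G_+$ be the additive group and $G_\times$ the multiplicative group that they generate. A subgroup of an abelian group with $r$ generators needs at most $r$ generators. We can therefore choose at most $r$ generators for each of

$$H_+=G_+\cap\mathcal O\qquad\text{and}\qquad H_\times=G_\times\cap\mathcal O^\times ,$$

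where $\mathcal O^\times$ is the group of units of $\mathcal O$.

Let $\mathbb F$ be the field of all elements of $\mathbb L$ that are algebraic over the extension of $\mathbb K$ generated by

- the $k$ coefficients of $U$,
- the $3k-1$ coefficients of $PU+R$, and
- the images under $\varphi$ of the at most $2r$ chosen generators.

The transcendence degree of $\mathbb F$ over $\mathbb K$ is at most $4k-1+2r$. Also, $\varphi$ maps both $H_+$ and $H_\times$ into $\mathbb F$.

We claim that $\varphi(c)\in\mathbb F$ for every narrow $c$ in the derivation. We use induction on the position of $c$.

*Constants and inputs.* If $c\in\mathbb K$, then $\varphi(c)=c$. For the inputs, $\varphi(u_j)=U(j)$ and $\varphi(v_j)=(PU+R)(j)$. All of these lie in $\mathbb F$.

*Sums and differences.* Let $c=a\pm b$. Write $c=g+h$, where $g$ is the signed sum of the narrow operands and $h$ is the signed sum of the wide operands. Either sum may be empty. Then $g\in\mathcal O$, and $\varphi(g)\in\mathbb F$ by induction. Since $c\in\mathcal O$, the number $h=c-g$ lies in $G_+\cap\mathcal O=H_+$. Hence $\varphi(c)=\varphi(g)+\varphi(h)\in\mathbb F$.

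*Products and quotients.* Let $c=ab^{\pm1}$. The case $c=0$ is trivial, so assume that $a$, $b$ and $c$ are nonzero. Write $c=gh$, where $g$ collects the narrow operands and $h$ the wide operands, each with its exponent. By Lemma 4.1, both $g$ and $c$ are units, and $\varphi(g)\in\mathbb F$ by induction. Thus $h=c/g$ lies in $G_\times\cap\mathcal O^\times=H_\times$. Hence $\varphi(c)=\varphi(g)\varphi(h)\in\mathbb F$.

*Square roots.* If $c=\sqrt a$, then $a$ is narrow, and $\varphi(c)^2=\varphi(a)\in\mathbb F$ by induction. Hence $\varphi(c)\in\mathbb F$.

This proves the claim. The coefficients $z$ are narrow, occur in the derivation, and are fixed by $\varphi$. So $\mathbb F$ contains the $5k$ algebraically independent elements $z,\tau$. It follows that $5k\le4k-1+2r$, and so $r>k/2$. ∎

***The update sequence.*** Draw $z$ uniformly from $[0,1]^{4k}$. Draw each $(-1)^ju_j$ independently and uniformly from $(0,1]$, and set $v_j=P(j)u_j+R(j)$. Call this input $x^0$. To obtain $x^{t+1}$ from $x^t$, choose $j$ uniformly, redraw $u_j$, and reset $v_j$ to match. When $n=40k$, the answer to robust fitting is $(P,R)$ at all times.

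**Theorem 4.3 (Turnover).** *For each $t$, let $\Gamma_t$ be a derivation from $x^t$ that contains $z$. It may depend on $x^0,\dots,x^t$ and on the random numbers of the algorithm. Then, for every $t$, the expected number of distinct elements of $\Gamma_t$ that occur in no later derivation is at least $k^2/(2n)$.*

*Proof.* Condition on the random numbers of the algorithm. This fixes the countable field $\mathbb K$. With probability one, $z$ and all the values ever drawn for the $u_j$ are algebraically independent over $\mathbb K$.

Condition also on $x^0,\dots,x^t$, and take supports with respect to the generic input $x^t$. The index $j$ of the next update is still uniform.

Let $c\in\Gamma_t$ and suppose that $j\in J(c)$. Any element of a later derivation is algebraic over $\mathbb K(z,u')$, where $u'$ is a later vector that does not contain the overwritten value $u_j$. If $c$ were such an element, (F) would make it algebraic over $\mathbb K(z,u_{[n]\setminus\{j\}})$. That contradicts $j\in J(c)$. So $c$ never occurs again.

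The expected number of such $c$ is $\frac1n\sum_c|J(c)|$, summed over the distinct elements of $\Gamma_t$. By Lemma 4.2, more than $k/2$ of the terms exceed $k$. ∎

*Proof of Theorem 1.1, part 2.* Use the pair $(x^0,x^1)$, and let $\Gamma_t$ be the derivation given by the program's run on $x^t$. A number computed outside the affected reads is computed in both runs. So every element of $\Gamma_0$ that is missing from $\Gamma_1$, apart from the two overwritten inputs, is produced by an instruction inside an affected read. By Theorem 4.3,

$$\mathbb E\,\delta(x^0,x^1)\ \ge\ \frac{k^2}{2n}-2\ =\ \frac{n}{3200}-2 . \qquad∎$$

***Other ways of reusing work.*** Theorem 4.3 does not refer to how traces are stored or matched, so it applies beyond the framework of [1].

**Corollary 4.4.** *Consider an online real-RAM algorithm for robust fitting. Suppose that after each update, the numbers it has read or computed so far include a derivation of the answer from the current input. Then its expected time for preprocessing and the first $T$ updates of the sequence above is at least $Tn/3200$.*

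*Proof.* For each $t$, choose such a derivation $\Gamma_t$ using only the history up to time $t$. Every number occurs for the last time in at most one $\Gamma_t$. By Theorem 4.3, the derivations $\Gamma_0,\dots,\Gamma_{T-1}$ contain at least $Tn/3200$ distinct numbers in expectation. Each was read or computed at least once. ∎

The hypothesis holds for any system that brings a from-scratch run up to date by executing its steps or reusing their stored results. It allows repeated writes, reuse in any order, and a cache of unlimited size.

***Sparse linear systems.*** The same bound applies to a more familiar problem.

**Corollary 4.5.** *For infinitely many $N$, there is a distribution over pairs of nonsingular $N\times N$ linear systems, with at most three unknowns per equation, that differ in one equation and have the same solution. On this distribution, every self-adjusting real-RAM solver has expected computation distance $\Omega(N/\log^3N)$.*

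*Proof.* Take $n=4k$. Fast multipoint evaluation [18] gives a circuit of size $O(n\log^3n)$ that computes all the values $p_j=P(j)$ and $r_j=R(j)$ from $z$. Each gate is a fixed rational combination of at most two earlier values.

Take $z$ and the gate values as the unknowns. Write one equation for each gate, and add the $n$ equations $u_jp_j+r_j=v_j$. This is a square system with $n\le N=O(n\log^3n)$.

It is singular exactly when some nonzero $(P,R)$ satisfies $P(j)u_j+R(j)=0$ for all $j\le4k$. This is the vanishing of a determinant, which is a polynomial in $u$. The polynomial is nonzero at $u_j=j^{2k}$, because a nonzero $PX^{2k}+R$ has fewer than $4k$ roots. So the systems given by $x^0$ and $x^1$ are nonsingular with probability one, and they have the same solution.

All coefficients other than $u$ and $v$ are rational. A run of a solver therefore gives a derivation of $z$ from the records. As before, Theorem 4.3 yields expected distance at least $k/8-2$. ∎

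By contrast, an algorithm that stores only a nonsingular system and its solution handles such an update in constant time. It checks that the stored solution satisfies the new equation.

## 5 Arbitrary Operations on Words

We now prove Theorem 1.2. In the cell-probe model local computation is free, for both the dynamic algorithm and the self-adjusting program. The work of a read is the number of accesses made by it and within it. An access is the reading, writing or allocation of one modifiable. Each input modifiable holds one bit, and every other modifiable holds a word or a reference.

***Code trees.*** Fix the program's random numbers. Run the two sides of each fork in sequence, and split each read of several modifiables into nested reads of one. This does not increase the distance.

Readers return nothing. So the statements that a reader executes directly are determined by its position and by the values obtained by it and its enclosing reads. The program therefore unfolds into a rooted *code tree*.

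Each node of this tree is a list of at most $2^w$ statements, each an allocation, a write or a read. A read statement has one child for each observation that the reader can make of the value. An observation is a word, or which reference in scope (if any) the value equals. An operand is a constant word, a static address, or the result of an allocation or read in scope, so it can be named with $O(w)$ bits. Hence, for an absolute constant $b$, each node has at most $2^{bw}$ children and can be described in $2^{bw}$ bits.

Let $V(x)$ be the set of nodes visited on input $x$. Each visited node other than the root accounts for one access. A node visited on just one of two inputs belongs to an affected read. Therefore

$$|V(x)\,\triangle\,V(x')|\le\delta(x,x'). \tag{2}$$

Let $d$ be the mean of $|V(x)\triangle V(x\oplus e_i)|$ over uniform $x$ and $i$, and put $m=\lfloor n/(100bw)\rfloor$. A *pruned tree* is a part of a code tree that is closed under taking ancestors. We run it as a program that aborts when it needs a missing node.

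**Lemma 5.1 (Pruning).** *If $d\le m/1000$ and $n$ is large, there is a pruned tree with a description of at most $2^{n/40}$ bits that contains $V(x)$ for at least $9/10$ of all inputs $x$.*

*Proof.* For $a\in\{1,\dots,m\}$, let $\Phi_a(x)$ be the set of nodes of $V(x)$ whose depth is positive and congruent to $a$ modulo $m$. These sets partition the visited nodes other than the root. So for some $a$, the function $\Phi=\Phi_a$ satisfies

$$\Pr_{x,i}[\Phi(x)\ne\Phi(x\oplus e_i)]\le d/m .$$

Let $x$ be uniform. Since its bits are independent, the entropy of $\Phi(x)$ satisfies

$$H(\Phi)=\sum_iI(\Phi;x_i\mid x_{<i})\le\sum_iI(\Phi;x_i\mid x_{-i})=\sum_i\Pr_x[\Phi(x)\ne\Phi(x\oplus e_i)]\le\frac{n}{1000}.$$

Call a value of $\Phi$ *likely* if it has probability at least $2^{-n/100}$. There are at most $2^{n/100}$ likely values. By Markov's inequality applied to the logarithm of the inverse probability, $\Phi(x)$ is likely with probability at least $9/10$.

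Keep the root, every node that belongs to a likely value, and every node fewer than $m$ levels below one of these. Each node of $V(x)$ is fewer than $m$ levels below the root or a node of $\Phi(x)$. So all of $V(x)$ is kept whenever $\Phi(x)$ is likely. In particular, the kept nodes are closed under taking ancestors.

Each value of $\Phi$ has at most $2^w$ nodes, so we keep at most

$$(1+2^{n/100+w})\,2^{bwm}\le2^{n/50+w+1}$$

nodes. List them in preorder, each with its statements and a bitmap of its kept children. This takes $2^{n/50+O(w)}\le2^{n/40}$ bits, since $w\le\sqrt n$. ∎

***The function.*** Let $\mathcal Z$ consist of the sets of inputs on which some pruned tree, described in at most $2^{n/40}$ bits, finishes with output $0$. Then $|\mathcal Z|\le2^{2^{n/40}+1}$.

Choose $M=2^{\lfloor n/20\rfloor}$ independent uniform strings in $\{0,1\}^n$, and call them *codewords*. For large $n$, the following both hold with positive probability.

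- **(C1)** Any two codewords are at Hamming distance more than $n/4$.
- **(C2)** For every $Z\in\mathcal Z$, the fraction of codewords in $Z$ is at least $|Z|/2^n-1/10$.

Indeed, by Hoeffding's inequality, (C1) fails with probability at most $M^2e^{-n/8}=o(1)$, and (C2) fails with probability at most $|\mathcal Z|e^{-M/50}=o(1)$.

Fix such codewords. Let $f(x)=1$ exactly when $x$ is within distance $n/20$ of a codeword. The fraction of inputs with $f(x)=1$ is at most $Me^{-n/8}=o(1)$.

*Proof of Theorem 1.2.* For part 1, read the whole input initially and after every $\lfloor n/20\rfloor$ updates. If some codeword is within distance $n/10$, it is unique by (C1). Store it, and maintain its distance from the input with $O(1)$ probes per update. No other codeword can come within distance $n/20$ before the next rebuild. The amortized cost is $O(1)$.

For part 2, suppose that the expected distance is at most $m/10^4$. For a fixed choice of the random numbers, let $\varepsilon_0$ be the error rate on a uniform input, and $\varepsilon_1$ the error rate on a uniform codeword. The expectation of $\varepsilon_0+\varepsilon_1$ is at most $2/3$.

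By Markov's inequality, $\varepsilon_0+\varepsilon_1>3/4$ with probability at most $8/9$. By (2) and Markov's inequality, $d>m/1000$ with probability at most $1/10$. Fix random numbers for which neither event occurs.

Let $Z\in\mathcal Z$ be the set on which the pruned tree of Lemma 5.1 outputs $0$. Its density is at least $1-\varepsilon_0-1/10-o(1)$. The original program errs on every codeword in $Z$, so (C2) gives

$$\varepsilon_1\ \ge\ 1-\varepsilon_0-\tfrac15-o(1).$$

For large $n$ this contradicts $\varepsilon_0+\varepsilon_1\le3/4$. The expected distance therefore exceeds $m/10^4=\Omega(n/w)$.

For part 3, let one reader pack each group of $w$ input bits into a word. A final reader reads all $\lceil n/w\rceil$ words and writes $f(x)$. A flip affects two reads, with total work $O(w+n/w)=O(n/w)$. ∎

## 6 Conclusion

We showed that on the real RAM and in the cell-probe model, the best self-adjusting program for a problem can be exponentially slower than a dynamic algorithm for it. Both dynamic algorithms work by periodically decoding an old version of the input, so this use of global rebuilding has no general counterpart in change propagation.

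Our explicit separation needs exact real arithmetic, and our separation for ordinary words needs a non-explicit function and free local computation. We do not obtain an explicit separation on the word RAM with $O(\log n)$-bit words. That question remains open.

## References

[1] D. Anderson, G. E. Blelloch, A. Baweja, U. A. Acar. Efficient parallel self-adjusting computation. SPAA 2021. arXiv:2105.06712.

[2] U. A. Acar, G. E. Blelloch, R. Harper, J. L. Vittes, S. L. M. Woo. Dynamizing static algorithms, with applications to dynamic trees and history independence. SODA 2004.

[3] U. A. Acar, D. Anderson, G. E. Blelloch, L. Dhulipala, S. Westrick. Parallel batch-dynamic trees via change propagation. ESA 2020. arXiv:2002.05129.

[4] U. A. Acar, G. E. Blelloch, M. Blume, R. Harper, K. Tangwongsan. An experimental analysis of self-adjusting computation. *ACM TOPLAS* 32(1), 2009.

[5] U. A. Acar, G. E. Blelloch, R. Ley-Wild, K. Tangwongsan, D. Türkoğlu. Traceable data types for self-adjusting computation. PLDI 2010.

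[6] R. Ley-Wild, U. A. Acar, M. Fluet. A cost semantics for self-adjusting computation. POPL 2009.

[7] M. A. Hammer, Y. P. Khoo, M. Hicks, J. S. Foster. Adapton: composable, demand-driven incremental computation. PLDI 2014.

[8] B. Alpern, R. Hoover, B. K. Rosen, P. F. Sweeney, F. K. Zadeck. Incremental evaluation of computational circuits. SODA 1990.

[9] G. Ramalingam, T. Reps. On the computational complexity of dynamic graph problems. *Theoretical Computer Science* 158, 1996.

[10] J. H. Reif, S. R. Tate. On dynamic algorithms for algebraic problems. *Journal of Algorithms* 22, 1997.

[11] G. S. Frandsen, J. P. Hansen, P. B. Miltersen. Lower bounds for dynamic algebraic problems. *Information and Computation* 171, 2001.

[12] J. Brody, K. G. Larsen. Adapt or die: polynomial lower bounds for non-adaptive dynamic data structures. *Theory of Computing* 11, 2015. arXiv:1208.2846.

[13] N. Buchbinder, E. Petrank. Lower and upper bounds on obtaining history independence. *Information and Computation* 204, 2006.

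[14] Y. Yoshida, Z. Zhang. Sensitivity lower bounds via locally testable codes. arXiv:2606.31657, 2026.

[15] M. H. Overmars. *The Design of Dynamic Data Structures*. LNCS 156, Springer, 1983.

[16] L. R. Welch, E. R. Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.

[17] C.-P. Jeannerod, V. Neiger, É. Schost, G. Villard. Computing minimal interpolation bases. *Journal of Symbolic Computation* 83, 2017. arXiv:1512.03503.

[18] J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*, 3rd edition, Chapters 8–10. Cambridge University Press, 2013.

[19] P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*, Chapter 5. Springer, 1997.

[20] H. Matsumura. *Commutative Ring Theory*. Cambridge University Press, 1986.

[21] E. Ben-Sasson, A. Wigderson. Short proofs are narrow—resolution made simple. *Journal of the ACM* 48, 2001.

[22] P. B. Miltersen. The bit probe complexity measure revisited. STACS 1993.
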